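# The Reach of Convex Parameter Estimation in Stable Parameter-Affine Dynamic Models: A Dichotomy under the Noisy Parity Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex approximations remove the need for an initial guess in parameter estimation problems (PEPs) with parameter-affine dynamics and measured states, as long as the data are only slightly perturbed. This paper determines when the same is possible at a fixed noise level. The models are time-varying, exponentially stable and persistently excited, and they are built from products and one efficiently computable $C^3$ nonlinearity $\varphi$. A single record is measured, from a known initial state, in white Gaussian noise of known level. Assuming that learning parities with noise is hard, this model class can be estimated with time and data polynomial in its size and conditioning if and only if $\varphi$ is an entire function of finite order. In that case, a sequence of convex problems converges with high probability to the global least squares solution. Otherwise, no polynomial-time estimator works on the whole class with polynomially long records, however small the fixed noise level, although the least squares solution remains accurate. Both statements follow from bounds on the record length in terms of the polynomial approximation of $\varphi$.**

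## I. Introduction

Consider a system with unknown parameter $p^\circ\in\mathbb{P}\subset\mathbb{R}^{n_p}$ whose states $x^\circ(k)\in\mathbb{R}^{n_x}$ are all measured,

$$\bar x(k)=x^\circ(k)+\sigma\xi(k),\qquad k=0,\dots,N,$$

with independent standard normal vectors $\xi(k)$. The initial state and $\sigma>0$ are known. The maximum likelihood estimate $p^*$ solves the parameter estimation problem (PEP)

$$\min_{p\in\mathbb P,\;x(1),\dots,x(N)}\ \frac12\sum_{k=0}^N\|x(k)-\bar x(k)\|^2 \tag{1}$$

subject to

$$x(k+1)=f_k(x(k),p):=\Phi_k(x(k))+\Gamma_k(x(k))p. \tag{2}$$

Known inputs are absorbed in the dependence on $k$. A function $\varphi\in C^3[-1,1]$ and an integer $d\ge2$ are fixed throughout. The entries of $\Phi_k$ and $\Gamma_k$ are linear combinations of products of at most $d$ factors of the form

$$\lambda(x)\quad\text{or}\quad\varphi(\lambda(x)),\qquad \lambda(x)=\alpha^Tx+\alpha_0,\quad\|\alpha\|\le1. \tag{3}$$

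Bonilla, Diehl, Logist, De Moor and Van Impe [1] convexify such a PEP by evaluating the nonlinear terms at the measurements, and then refine the result by one linearization. They bound the error by the square of the perturbation, for a fixed horizon and a sufficiently small perturbation. In an experiment, however, the sensors fix $\sigma$, and the norm of the perturbation grows with $N$. The question studied here is whether full state measurements and affine parameters still allow the global solution to be found efficiently.

Earlier positive results need additional structure. Noise bias can be removed from polynomial models by moment corrections [2] or repeated experiments [3]. For differential equations, dense sampling permits smoothing [4], [5], after which one Newton step attains the accuracy of least squares [6]. Finite-sample results such as [7], [8] concern process noise, so that the regressors are known exactly. On the negative side, noisy parities are known to make hidden Markov models hard to learn [9]. None of these works determines which nonlinearities are tractable in a stable, fully measured model.

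The contributions are: (1) a convex procedure that reaches the global solution once $N$ exceeds a bound governed by the polynomial approximation of $\varphi$, and (2) a proof that, if noisy parities are hard, a bound of the same form applies in the worst case to *every* efficient estimator. The first combines known techniques. The second is the main result. Together they give an exact characterization of the tractable nonlinearities, for stable and persistently excited models.

The closest statistical precedents are the role of entire functions in unbiased estimation [10] and the use of polynomial approximation and moment matching for functionals of Gaussian means [11], [12]. There the means are arbitrary and the obstacle is a lack of information. Here the states are determined by $p$, the information is present, and the obstacle is computational.

Section II describes the convex procedure and Section III states the results. Sections IV and V contain the proofs. Section VI treats particular nonlinearities, and Section VII concludes.

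## II. The Convex Approach

The two steps of [1] are retained. The first is corrected for noise and the second is repeated.

### A. Step 1: Corrected convexification

Let $q$ be a polynomial approximating $\varphi$, and let $\tilde\Phi_k,\tilde\Gamma_k$ result from replacing $\varphi$ by $q$. For a polynomial $g$, define as in [10]

$$g^\sharp(y)=\mathrm{E}\,g(y+\mathrm i\sigma\xi'),$$

where $\xi'$ is standard normal. The coordinates of $\xi+\mathrm i\xi'$ are independent and rotation invariant in $\mathbb C$, so $\mathrm E\,g^\sharp(x+\sigma\xi)=g(x)$. Form

$$\hat M=\frac1N\sum_{k<N}(\tilde\Gamma_k^T\tilde\Gamma_k)^\sharp(\bar x(k)),$$

$$\hat b=\frac1N\sum_{k<N}\Big[\tilde\Gamma_k^\sharp(\bar x(k))^T\bar x(k+1)-(\tilde\Gamma_k^T\tilde\Phi_k)^\sharp(\bar x(k))\Big],$$

and solve the convex problem

$$p_0\in\arg\min_{p\in\mathbb P}\|\hat Mp-\hat b\|^2. \tag{4}$$

### B. Step 2: Refinement

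Given $p_j$, simulate (2) to obtain the trajectory $x_j$. Then $p_{j+1}$ minimizes (1) subject to the linearized dynamics

$$x(k+1)=f_k(x_j(k),p)+\partial_xf_k(x_j(k),p_j)\,(x(k)-x_j(k)). \tag{5}$$

For a box $\mathbb P$, both steps are quadratic programs. The corrections in Step 1 require moments of Gaussian vectors of dimension at most $2d$, so their cost is polynomial in the degree of $q$.

## III. Assessment of the Required Record Length

A single number $\kappa\ge3$ bounds the size and the conditioning of the problem:

- **A1:** $n_x,n_p\le\kappa$, and $\mathbb P\subset[-\kappa,\kappa]^{n_p}$ is a box. Each entry of $\Phi_k,\Gamma_k$ has at most $\kappa$ terms, with coefficients bounded by $\kappa$. Its affine forms satisfy $|\lambda|\le1$ on a convex set $\mathbb X_k\subset[-1,1]^{n_x}$.
- **A2:** $x(0)\in\mathbb X_0$. For all $p\in\mathbb P$, $f_k(\mathbb X_k,p)\subset\mathbb X_{k+1}$, and $\|\partial x(k+j)/\partial x(k)\|\le\kappa\,\mathrm e^{-j/\kappa}$ for all $j\ge0$ and $x(k)\in\mathbb X_k$.
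- **A3:** $M:=\frac1N\sum_{k<N}\Gamma_k(x^\circ(k))^T\Gamma_k(x^\circ(k))\succeq I/\kappa$.

Let $E_j$ be the error of best uniform approximation of $\varphi$ on $[-1,1]$ by polynomials of degree at most $j$, and put

$$D(\kappa)=\min\{j\ge1:E_j\le1/\kappa\}.$$

**Theorem 1:** There is a constant $C=C(\varphi,d)$ with the following property. Assume A1 to A3, put $D=D(\kappa^C)$, and let $q$ have degree at most $D$ and uniform error at most $2\kappa^{-C}$. With probability at least $1-1/\kappa$:

(a) Every global solution of (1)-(2) satisfies $\|p^*-p^\circ\|\le\kappa^C\sigma/\sqrt N$.

(b) If

$$N\ge\kappa^C(2+\sigma^2D)^{CD}, \tag{6}$$

then $p^*$ is unique and, for all $j\ge0$,

$$\|p_{j+1}-p^*\|\le\min\Big\{\frac12,\ \kappa^C\Big(\|p_j-p^*\|+\frac{\sigma}{\sqrt N}\Big)\Big\}\,\|p_j-p^*\|.$$

Part (a) does not involve $D$, so (6) might appear to be a defect of the convex approach. The next theorem shows that efficient methods cannot avoid a condition of this form, if noisy parities are hard.

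For a row vector $c\in\mathbb F_2^n$, write $p^c=\prod_{i:c_i=1}p_i$. A sample of *learning parity with noise* (LPN) with secret $p\in\{\pm1\}^n$ is a pair $(c,p^c\varepsilon)$. Here $c$ is uniform and $\varepsilon$ is an independent sign, equal to $-1$ with probability $\eta=n^{-\delta}$.

The *LPN hypothesis* states that, for some $\delta\in(0,1)$, no family of polynomial-size circuits recovers a uniform secret from independent samples with probability at least $1/2$ for infinitely many $n$. The case $\delta=1/2$ is a standard cryptographic assumption [13]. The *strong LPN hypothesis* states the same for circuits of size $\exp(n^{\delta'})$, for some $\delta'>0$. Real numbers are supplied to as many digits as an algorithm reads. Sampling errors, which decrease exponentially with the working precision, are not displayed.

**Theorem 2:** Fix $\delta\in(0,1)$. There is a constant $C_0$ such that the following holds for all large $n$, with $\kappa=n^{C_0}$ and $D=D(n^{\delta/6})$. Let

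$$\sigma\le1,\qquad\sigma^2D\ge1300,\qquad\kappa\le N\le(\sigma^2D)^{D/4}. \tag{7}$$

Then there is a random model with $n$ parameters, drawn independently of $p^\circ$, such that:

(a) Every realization satisfies A1 to A3, with $d=2$, for every $p^\circ\in\{\pm1\}^n$.

(b) A randomized circuit of size $N^{O(1)}$, given only LPN samples with secret $p^\circ\ne(1,\dots,1)$, generates the model together with its record $\bar x$, up to total variation distance $o(1)$ as $n\to\infty$. The error is uniform in $\sigma$, $N$ and $p^\circ$.

Theorem 2 is unconditional. It turns any estimator with error below one into a solver for LPN, by rounding the estimate.

Call $\varphi$ *tractable* at noise level $\sigma$ if there are a constant $C$ and an estimator with running time polynomial in $\kappa$ and $N$ such that $\|\hat p-p^\circ\|<1$ with probability at least $2/3$ whenever A1 to A3 hold and $N\ge\kappa^C$. An entire function has *finite order* if it is $O(\exp(|z|^r))$ on $\mathbb C$ for some $r$.

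**Corollary 1:** Suppose that $\varphi$ and $\varphi'$ can be evaluated in time polynomial in the number of digits, and fix any $\sigma>0$. If $\varphi$ is the restriction of an entire function of finite order, it is tractable by the procedure of Section II. Under the LPN hypothesis, no other $\varphi$ is tractable.

*Proof:* By a theorem of Bernstein and Varga [14], $\varphi$ is such a restriction if and only if $E_j\le j^{-cj}$ for some $c>0$ and all large $j$. Equivalently, $D(\kappa)^{D(\kappa)}$ is bounded by a power of $\kappa$.

If this holds, the right side of (6) is polynomial in $\kappa$. A suitable $q$ is found by linear programming on a grid, and Theorem 1 applies.

If it fails, assume $\sigma\le1$, which is no restriction because an estimator can add noise. Since $D(\cdot)$ is monotone, for every $C\ge1$ there are infinitely many $n$ for which $N=\lceil\kappa^C\rceil$ satisfies (7). By Theorem 2, tractability would then solve LPN with probability $2/3-o(1)$. ∎

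By Theorem 1(a), the negative statement also applies to computing $p^*$ within distance $1/2$.

## IV. Proof to Theorem 1

In this section, $K$ denotes quantities bounded by powers of $\kappa$ whose exponents depend on $\varphi$ and $d$, but not on $C$. Let $\mathbf x(p)$ be the trajectory of (2), $J(p)=\partial\mathbf x/\partial p$, and $\langle\mathbf x,\mathbf y\rangle_N=\frac1N\sum_kx(k)^Ty(k)$.

By A1, the derivatives of $f_k$ up to third order are bounded by $K$. Each derivative of $x(k)$ with respect to $p$ obeys the variational equation of (2), driven by terms containing only lower derivatives. By A2 and induction, these derivatives are also bounded by $K$ up to third order, uniformly in $k$ and $p$.

The identity

$$\Gamma_k(x^\circ(k))(p-p^\circ)=x(k+1)-x^\circ(k+1)-\big[f_k(x(k),p)-f_k(x^\circ(k),p)\big]$$

and A3 give the first of the bounds

$$\|p-p^\circ\|\le K\|\mathbf x(p)-\mathbf x^\circ\|_N,\qquad\|\Delta\|\le K\|J(p)\Delta\|_N. \tag{8}$$

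Differentiating the identity gives the second at $p^\circ$, for all $\Delta$. Since $J$ is Lipschitz, it persists for $\|p-p^\circ\|\le1/K$.

Put $G(p)=\sigma\langle\xi,\mathbf x(p)\rangle_N$. Each first or second partial derivative of $G$ is a centered Gaussian process. Its values and increments have standard deviations at most $K\sigma/\sqrt N$ and $K\sigma\|p-p'\|/\sqrt N$. The Sudakov-Fernique comparison with a linear process bounds its expected supremum by $K\sigma/\sqrt N$. Hence, with probability at least $1-1/(2\kappa)$,

$$\sup_{\mathbb P}\big(\|\nabla G\|+\|\nabla^2G\|\big)\le K\sigma/\sqrt N. \tag{9}$$

Optimality of $p^*$ gives $\frac12\|\mathbf x(p^*)-\mathbf x^\circ\|_N^2\le G(p^*)-G(p^\circ)$. Together with (8) and (9), this yields $\|p^*-p^\circ\|\le K\sigma/\sqrt N$, which is (a).

Consider Step 2. Write $J=J(p_j)$, $J^*=J(p^*)$, $\Delta=p_{j+1}-p^*$ and $\mathbf r=\mathbf x(p_j)+J(p^*-p_j)-\mathbf x(p^*)$. The optimality conditions of $p_{j+1}$ and $p^*$ imply

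$$\langle J\Delta+\mathbf r+\mathbf x(p^*)-\bar{\mathbf x},J\Delta\rangle_N\le0\le\langle\mathbf x(p^*)-\bar{\mathbf x},J^*\Delta\rangle_N.$$

Consequently,

$$\|J\Delta\|_N^2\le-\langle\mathbf r,J\Delta\rangle_N-\langle\mathbf x(p^*)-\mathbf x^\circ,(J-J^*)\Delta\rangle_N+(\nabla G(p_j)-\nabla G(p^*))^T\Delta.$$

Since $\|\mathbf r\|_N\le K\|p_j-p^*\|^2$, it follows for $\|p_j-p^\circ\|\le1/K$ that

$$\|\Delta\|\le K\big(\|p_j-p^*\|+\sigma/\sqrt N\big)\|p_j-p^*\|. \tag{10}$$

It remains to analyze Step 1. Bernstein's growth inequality gives $|q(z)|\le(1+2|z|)^D\max_{[-1,1]}|q|$ on $\mathbb C$. For each form in (3), the variable $\lambda(x^\circ+\sigma(\xi+\mathrm i\xi'))$ has $L^{4dD}$ norm at most $1+O(\sigma\sqrt{dD})$. The summands of $\hat M$ and $\hat b$ consist of products of at most $2d$ factors. By the inequalities of Jensen and Hölder, their second moments are at most $K(2+\sigma^2D)^{CD}$ for large $C$.

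Summands whose indices differ by at least two are independent, and replacing $\varphi$ by $q$ causes a bias of at most $K\kappa^{-C}$. Under (6), Chebyshev's inequality therefore gives

$$\|\hat M-M\|+\|\hat b-Mp^\circ\|\le K\kappa^{-C/2}$$

with probability at least $1-1/(2\kappa)$. By (4), $\|\hat M(p_0-p^\circ)\|\le2\|\hat Mp^\circ-\hat b\|$, so A3 yields $\|p_0-p^\circ\|\le K\kappa^{-C/2}$. Also $\sigma/\sqrt N\le\kappa^{-C/2}$.

For large $C$, induction now shows that (10) applies at every step, with a factor at most $1/2$. The iterates converge to every global solution, so there is only one. ∎

## V. Proof to Theorem 2

Two regular $m$-gons on the unit circle, rotated by half a step, have equal moments up to order $m-1$. Noise makes them almost indistinguishable, but $\varphi$ tells them apart. The model places a pair of states on one or the other polygon according to the sign of $p_i$. The other states carry a scrambled copy of $p$, which steers this pair. The parameter itself is used only to check the copy and to repair it. The repair provides stability, but it is never triggered along the true trajectory after the start.

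Splitting a secret into random factors is borrowed from the protection of circuits against leakage [15], [16]. The reduction of weak measurements to rare ones follows the idea of [17].

### A. The model

Define

$$\gamma_m=\frac1{2m}\sum_{l=0}^{2m-1}(-1)^l\varphi(\cos(\pi l/m)).$$

**Lemma 1:** $\gamma_m=O(m^{-3})$, and $\max_{m>j}|\gamma_m|\ge cE_j^3$ for all $j\ge1$ and some $c=c(\varphi)>0$.

*Proof:* Write $\varphi(\cos\theta)=\sum_{k\ge0}\varphi_k\cos k\theta$, where $\varphi_k=O(k^{-3})$. Then $\gamma_m=\sum_{l\text{ odd}}\varphi_{lm}$, which gives the first claim. Möbius inversion, justified by absolute convergence, gives $|\varphi_k|\le\sum_{l\text{ odd}}|\gamma_{lk}|$. With $\tau(m)$ the number of divisors of $m$,

$$E_j\le\sum_{k>j}|\varphi_k|\le\sum_{m>j}\tau(m)|\gamma_m|\le\max_{m>j}|\gamma_m|^{1/3}\sum_m\tau(m)\,O(m^{-2}).$$

The last series converges. ∎

Since $E_{D-1}>n^{-\delta/6}$, Lemma 1 provides $m\ge D$ with

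$$1/|\gamma_m|=O(n^{1/2}),\qquad m=O(n^{\delta/6}),\qquad N\le(\sigma^2m)^{m/4}\le m^{m/4}. \tag{11}$$

Set

$$t=m^5,\qquad\ell=\lfloor m/2\rfloor,\qquad a=n^{-7},\qquad\omega=\mathrm e^{\mathrm i\pi/m}.$$

Then $t\le n$ and $\eta t\to0$. On the closed unit disc, define

$$F(Z)=\frac1{2m\gamma_m}\sum_{l=0}^{2m-1}(-1)^l\varphi\big(\mathrm{Re}(Z\omega^{-l})\big).$$

This function and its gradient are $O(n^{1/2})$. Shifting the summation index shows that

$$F(\omega^j)=(-1)^j. \tag{12}$$

Let $\nu(y)=1-(1+y)^2/2$, which interchanges $1$ and $-1$, and let $\rho=\nu\circ\nu\circ\nu\circ\nu$.

For a binary matrix $A$, let $z^A$ be the vector of the products $z^c$ over the rows $c$ of $A$. For sign vectors, $(z^A)^B=z^{BA}$, with multiplication over $\mathbb F_2$.

Time is divided into epochs $e=0,1,\dots$. Draw independent uniform matrices $A_e\in GL_n(\mathbb F_2)$. Independently for each $e$ and $i\le n$, draw $r_{ei1},\dots,r_{eit}\in\mathbb F_2^n$ uniformly subject to their sum being the $i$th unit vector $\mathbf 1_i$. Put

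$$B_e=A_{e+1}A_e^{-1},\qquad u_{eis}=r_{eis}A_e^{-1}.$$

Let $\mathbb P=\{p:\|p\|_\infty\le1+1/(20n)\}$. Epoch $e$ maps $z\in[-1,1]^n$ to the starting vector $z^+$ of the next epoch in five stages. Initially $z=0$.

1. Compute $R=z^{B_e}$ and $v_{is}=z^{u_{eis}}$ for $i\le n$, $s\le t$. Each product has its own accumulator, which starts at $1$ and in step $j\le n$ is multiplied by $z_j$ or left unchanged. The successive values of the accumulator of $v_{is}$ form *lane* $(e,i,s)$.
2. For each $i$, compute $Z_i=\prod_{s=1}^t\big(\frac{1+v_{is}}2+\omega\frac{1-v_{is}}2\big)$, one factor per step, and then move it to an *exposed* pair of real registers for one step. The copies of the $v_{is}$ held during this stage, the partial products and the exposed pair form *probe* $(e,i)$.
3. Compute $\mu_i=(F(Z_i)-p_i)/n$ from the exposed pairs. Compute the factors of $\psi=\prod_iz_i^2(1-\mu_i^2)$, multiply them one at a time, and obtain $h=\psi^L$ by repeated squaring. Here $L$ is a power of two, chosen below.
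4. Compute $w=(1-h)p^{A_{e+1}}$. Each accumulator starts at $1-h$ and in step $j\le n$ is multiplied by $p_j$ or left unchanged.
5. Form $hR+w$ and apply $\nu$ four times, entrywise, to obtain $z^+=\rho(hR+w)$.

Registers needed later are copied unchanged. The state at each time is the list of current registers, padded with zeros. Exposed registers are stored as they are, and **all others are multiplied by $a$**. An epoch has a fixed length $T$ with $n\le T=O(n)$, and $n_x=O(n^2)$.

### B. Verification of the assumptions

Let $\mathbb X_k$ be the product of the following ranges, after scaling:

- $[-1,1]$ for $z$, $\mu$ and the products of Stage 1;
- the unit disc for the complex registers;
- $[0,1]$ for the factors, partial products and powers of $\psi$;
- the interval of radius $(1+1/(20n))^j<1.1$ about zero after $j$ multiplication steps in Stage 4;
- $[-2.1,2.1]$, $[-3.81,1]$, $[-2.95,1]$, $[-1,1]$, $[-1,1]$ for the successive values in Stage 5.

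Each step maps its set into the next one. It is affine in $p$ and, apart from $F$, at most quadratic in the state, with coefficients $O(1/a)$. This gives A1.

Once per epoch, $\Gamma_k$ contains the block $-(a/n)I$. Hence $M\succeq(a/n)^2I/(2T)$, which gives A3.

**Lemma 2:** For a suitable $L=n^{O(1)}$, $\|\partial z^+/\partial z\|\le1/2$ on $[-1,1]^n\times\mathbb P$.

*Proof:* All exponents below are independent of $L$. Let $\vartheta=1-\psi$. Each factor of $\psi$ is at least $\psi$. Thus $|\mu_i|\le\sqrt\vartheta$, and $z$ is entrywise within $\vartheta$ of a sign vector. Write this vector as $\tilde p^{A_e}$ with $\tilde p\in\{\pm1\}^n$.

At that sign vector, $v_{is}=\tilde p^{\,r_{eis}}$, so (12) gives $F(Z_i)=\prod_sv_{is}=\tilde p_i$. Since $F(Z_i)$ is $n^{O(1)}$-Lipschitz in $z$, it follows that $\|p-\tilde p\|\le n^{O(1)}\sqrt\vartheta$. Therefore $R$, $p^{A_{e+1}}$ and their convex combination

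$$y=hR+w=p^{A_{e+1}}+\psi^L(R-p^{A_{e+1}})$$

all lie within $n^{O(1)}\sqrt\vartheta$ of the sign vector $\tilde p^{A_{e+1}}$.

Because $\nu'(-1)=0$, the polynomial $\rho'$ has triple zeros at $\pm1$. Hence $|\rho'(y_l)|\le n^{O(1)}\vartheta^{3/2}$. Moreover, $\|\partial y/\partial z\|\le n^{O(1)}L\psi^{L-1}$. Altogether,

$$\|\partial z^+/\partial z\|\le n^{O(1)}L\vartheta^{3/2}(1-\vartheta)^{L-1}\le n^{O(1)}L^{-1/2}.\qquad∎$$

Any part of a stage has Jacobian $n^{O(1)}$, because it consists of products of polynomially many bounded factors as listed above, or of $F$, or of at most four applications of $\nu$. The same bound holds for any part of an epoch, also after scaling. A transition over $j$ steps consists of at most two such parts and at least $j/T-2$ complete epochs. Its Jacobian is therefore at most $n^{O(1)}2^{-j/T}$. This proves A2, and hence (a), for a large enough $C_0$.

Now let $p=p^\circ$ be a sign vector. In epoch $0$, $h=0$ and $z^+=p^{A_1}$. By induction, in every epoch $e\ge1$,

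$$z=p^{A_e},\qquad v_{is}=p^{r_{eis}},\qquad\mu=0,\qquad h=1,\qquad w=0. \tag{13}$$

### C. Simulation of one probe

A *look of strength $\beta$* at a sign is that sign multiplied by an independent sign of mean $\beta$. A look can be weakened by further random flips. A product of independent looks is a look at the product, and the strengths multiply.

Fix a probe $(e,i)$ with $e\ge1$, drop these indices, and *mark* at most $\ell$ of its lanes. Given $v\in\{\pm1\}^t$, let $Y$ consist of the measurements of the probe and of independent looks of strength $1/2$ at the marked $v_s$. Let $Q_\pm$ be the law of $Y$ when $v$ is uniform subject to $\prod_sv_s=\pm1$.

**Lemma 3:** $Q_+$ and $Q_-$ have total variation distance $O(N^{-4/3})$.

*Proof:* Divide the indices $s$ into $m$ consecutive groups of size $m^4$. A group owns the copies of its $v_s$ and the partial products formed at its steps. These are at most $3t^2$ real entries, all in $[-a,a]$.

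The normal densities with variance $\sigma^2$ and mean in $[-a,a]$ have a common minorant of mass at least $1-a/\sigma$. Each measurement can thus be generated by tossing an independent coin and, with that probability, using a law that does not depend on $v$. Call a group *blind* if this happens for all its entries. This has probability at least $1-3t^2a/\sigma\ge1-1/n$.

At least $m/2$ groups contain no marked lane. Except with probability $n^{-m/2}\le N^{-2}$, one of these is blind. Select the first such group. Condition on the coins of this and all earlier groups, and on $v$ outside this group. These variables have the same law in both experiments.

Now $Y$ depends on the selected group only through $\zeta=\omega^j$, where $j$ counts its minus signs. The later partial products and the exposed pair are known multiples of $\zeta$, measured in Gaussian noise. A sufficient statistic is $H\zeta$ plus a standard planar normal vector, with $H^2\le(1+ta^2)/\sigma^2\le2/\sigma^2$.

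The two experiments prescribe opposite parities of $j$. Before conditioning on parity, the nontrivial Fourier coefficients of $j$ modulo $2m$ are bounded by $\cos(\pi/2m)^{m^4}\le\mathrm e^{-m^2}$. Up to total variation $m\mathrm e^{-m^2}\le N^{-2}$, therefore, $\zeta$ is uniform on the even powers of $\omega$ in one experiment and on the odd powers in the other.

Relative to the standard normal law, the statistic has density

$$\mathrm e^{-H^2/2}\sum_{k\ge0}\frac{H^k}{k!}\,\mathrm E_\zeta\langle y,\zeta\rangle^k.$$

The terms with $k<m$ agree for the two polygons. The $k$th absolute moment of a standard normal variable is at most $2^{k/2}\sqrt{k!}$. The remaining terms thus contribute at most

$$\sum_{k\ge m}\frac{(2/\sigma)^k}{\sqrt{k!}}\le\sum_{k\ge m}\Big(\frac{4\mathrm e}{\sigma^2m}\Big)^{k/2}\le2(\sigma^2m)^{-m/3}\le2N^{-4/3},$$

by (11) and $\sigma^2m\ge1300>(4\mathrm e)^3$. ∎

Lemma 3 is not sufficient, because the estimator also knows the vectors $r_s$. They are generated after $Y$. The shift used below is the device for key-dependent messages from [18]; see [19] for a related simulation of dependent noise.

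**Lemma 4:** From LPN samples with secret $p\ne(1,\dots,1)$, the tuple $(r_1,\dots,r_t,Y)$ can be generated in polynomial time, up to total variation $O(N^{-4/3})$.

*Proof:* In the true experiment, $b=(v_1,\dots,v_{t-1})$ is uniform and $v_t=p_i\prod_sb_s$. Hence $Y$ has law $Q_{p_i}$. Let $\pi_\pm$ be the conditional law of $b$ given $Y$ when $p_i=\pm1$. Given $b$ and $Y$, the vectors $r_s$, $s<t$, are independent and uniform subject to $p^{r_s}=b_s$.

The simulator draws $Y$ from $Q_+$, which Lemma 3 permits. Except with probability $N^{-2}$, all measurements in $Y$ have modulus at most $1+3\sigma\sqrt{\log N}$.

Flipping one $b_s$ changes $v_s$ and $v_t$. It moves the exposed pair by at most $2\pi/m$, and $O(t^2)$ other entries by at most $2a$ each. The log-likelihood changes by at most

$$2\log3+O\Big(\frac{1+\sigma\sqrt{\log N}}{\sigma^2m}\Big)=O(1),$$

since $\log N\le m\log(\sigma^2m)\le\sigma^2m^2$. Neighboring values of $\pi_\pm$ therefore differ by at most a constant factor $\Lambda$.

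Let $b^{(I)}$ denote $b$ with the entries in $I$ flipped, and define

$$\tilde\pi_\pm(b)=\Big(\frac{1-\eta}{1-2\eta}\Big)^{t-1}\sum_I\Big(\frac{-\eta}{1-\eta}\Big)^{|I|}\pi_\pm(b^{(I)}).$$

This formula inverts the operation of flipping each entry independently with probability $\eta$, and it preserves total mass. The sum is at least $\pi_\pm(b)[2-(1+2\eta\Lambda)^t]$, which is positive because $\eta t\to0$. Thus $\tilde\pi_\pm$ are probability laws.

They can be sampled bit by bit. Indeed, each prefix marginal is a normalized sum over $v$ of a product whose $s$th factor depends only on $v_s$ and on the $s$th partial product. The latter takes $2m$ values, and its final value determines $\prod_sv_s$. A forward recursion evaluates the sum.

Draw $b^+$ from $\tilde\pi_+$ and $b^-$ from $\tilde\pi_-$. For each $s<t$, request LPN samples until one has label $b_s^+$, and call its vector $c_s$. Allowing $n$ attempts costs at most $t2^{-n}\le N^{-2}$. Then $p^{c_s}=b_s^+\varepsilon_s$, where the $\varepsilon_s$ are independent LPN errors, and $c_s$ is uniform given this value. Set

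$$r_s=\begin{cases}c_s,&b_s^+=b_s^-,\\ c_s+\mathbf 1_i,&b_s^+\ne b_s^-,\end{cases}\qquad r_t=\mathbf 1_i+\sum_{s<t}r_s.$$

Then $p^{r_s}$ equals $b_s^+\varepsilon_s$ if $p_i=1$, and $b_s^-\varepsilon_s$ if $p_i=-1$. In either case these values have the law $\pi_{p_i}$, and the vectors are uniform given the values. The simulator has not used $p_i$. ∎

### D. Simulation of the record

Complete the last epoch. There are then at most $2N$ probes and $O(N^2)$ scalar measurements.

In epoch $0$, only scaled entries depend on $p$. Once the matrices are chosen, this epoch can be simulated with $p=0$, at a total variation cost of $O(n^{3/2}a/\sigma)=o(1)$.

By (13), every later entry belongs to a probe, is a known constant, or is a *core entry*. The core entries are the copies of $z$ and $R$, the accumulators of Stage 1 and the values of Stage 5, with $z^+$ counted in the next epoch. Each equals $a\chi$, where $\chi=\pm z^g$ and $g$ is determined by $B_e$ or by the vector $u$ of its own lane.

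*1) Few core entries matter.* For a core measurement $y=a\chi+\sigma\xi$, the modulus $|y|$ is independent of $\chi$. Given $|y|$, its sign is a look at $\chi$ of strength $\tanh(a|y|/\sigma^2)$. Draw all moduli first. With probability $1-o(1)$ they are at most $a+3\sigma\sqrt{\log N}$, so that all strengths are at most $n^{-6}$.

Put $\beta=1/(4\ell)$. A look of strength $\beta'\le\beta$ is obtained by declaring the entry *active* with probability $\beta'/\beta$. An active entry receives a look of strength $\beta$, and an inactive one a fair sign.

In any $\ell+1$ consecutive epochs, the activation probabilities sum to $O(\ell^2n^{-3})\le1/n$. The probability that some such window has more than $\ell$ active entries is at most $Nn^{-\ell-1}\le1/n$, by (11).

A *run* is a maximal interval of epochs that each contain an active entry. Outside the event just excluded, every run has at most $\ell$ active entries. Epoch $e$ involves only $A_e$ and $A_{e+1}$, so different runs involve disjoint sets of matrices.

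*2) One look per run suffices.* If a run has $j\le\ell$ active entries with signs $\chi_1,\dots,\chi_j$, their looks $y\in\{\pm1\}^j$ have law

$$2^{-j}\prod_{l=1}^j(1+\beta y_l\chi_l)=2^{-j}\Big(1+\sum_{S\ne\emptyset}\beta^{|S|}y^S\chi^S\Big). \tag{14}$$

Choose the nonempty set $S$ with probability $(2\beta)^{|S|}$. These probabilities sum to at most $\mathrm e^{1/2}-1<1$. If no set is chosen, draw $y$ uniformly. Otherwise, draw $y$ uniformly subject to $y^S$ being equal to a look of strength $2^{-|S|}$ at $\chi^S$. The resulting mixture is (14).

The moduli, the active entries and the sets $S$ are independent of $p$, of the model and of the probe noises. Condition on them. It remains to generate the model, the probe measurements and one look for each chosen $S$.

*3) Generating these looks.* Consider a run $e_1,\dots,e_2$ with a chosen set $S$, and mark the lanes that meet $S$. There are at most $|S|\le\ell<t$ of them, so their vectors $r$ are independent and uniform. It follows that

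$$A:=A_{e_1},\qquad B_{e_1},\dots,B_{e_2},\qquad\text{the vectors }u\text{ of the marked lanes}$$

are independent and uniform.

Draw the $B_e$ and the marked $u$ first. Since $A_e=B_{e-1}\cdots B_{e_1}A$, the $l$th marked lane has $r_l=g_lA$, and $\chi^S=\pm p^{gA}$, with a known sign and known vectors $g_l$ and $g$. The $g_l$ are independent and uniform. Hence they are linearly independent except with probability $2^{\ell-n}$.

A uniform invertible matrix maps a linearly independent tuple to a uniform linearly independent tuple. For at most $\ell+1$ vectors, the latter is within $O(2^{\ell-n})$ of a tuple of independent uniform vectors. The images may therefore be generated first, and $A$ afterwards.

Generate every probe with $e\ge1$ by Lemma 4, using fresh samples. This supplies all its vectors $r$, its measurements, and looks of strength $1/2$ at the marked values $p^{r_l}$. For each run, two cases occur.

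- If $g$ is outside the span of the $g_l$, request a fresh LPN sample with vector $c$. Draw $A$ uniformly among the invertible matrices with $g_lA=r_l$ for all $l$ and $gA=c$. Up to the known sign, the label is a look at $\chi^S$ of strength $1-2\eta\ge1/2$.
- If $g$ is a possibly empty sum of some of the $g_l$, draw $A$ uniformly among the invertible matrices with $g_lA=r_l$ for all $l$. Up to the known sign, the product of the corresponding looks is a look at $\chi^S$ of strength at least $2^{-|S|}$.

In both cases, weaken the look to strength $2^{-|S|}$. Draw all remaining matrices, and the vectors $r$ of epoch $0$, from their original laws. Compute the remaining $B_e$ and $u_{eis}$ from their definitions, and add Gaussian noise to the constant entries.

The procedure takes time $N^{O(1)}$, with $m$ and $\gamma_m$ built into the circuit. Its total variation error is

$$o(1)+O(N\cdot N^{-4/3})+O(N2^{\ell-n})=o(1).$$

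This proves (b). ∎

## VI. Case Studies

The theorems are now applied to three kinds of nonlinearity. The orders of $D$ follow from $\frac12\max_{k>j}|\varphi_k|\le E_j\le\sum_{k>j}|\varphi_k|$, with the coefficients $\varphi_k$ of Lemma 1. Table I collects the results. In every row, $\kappa^{O(1)}$ measurements already make the least squares solution accurate.

**TABLE I.** Worst-case record length at a fixed noise level, for estimators with running time polynomial in $\kappa$ and $N$. The lower bounds assume the strong LPN hypothesis.

| Nonlinearity | $D(\kappa)$ | Record length |
|---|---|---|
| Polynomials, $\exp$, $\sin$ | $O(\log\kappa/\log\log\kappa)$ | $\kappa^{O(1)}$ |
| Monod term, $\tanh$ | $\Theta(\log\kappa)$ | $\kappa^{\Theta(\log\log\kappa)}$ |
| $\max(u,0)^4$ | $\kappa^{\Theta(1)}$ | $\exp(\kappa^{\Theta(1)})$ |

### A. Mass-action and trigonometric terms

Polynomials, exponentials and sines are entire of finite order. Under A1 to A3, the procedure of Section II converges to the global solution from a polynomially long record at every fixed noise level. No hardness hypothesis is involved.

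### B. Saturation terms

Let $\varphi$ be the Monod term $(1+u)/(1+u+b)$ with $b>0$, or $\tanh u$. The nearest poles make the nonzero coefficients $\varphi_k$ decay at an exact geometric rate, so $D(\kappa)=\Theta(\log\kappa)$.

The theorems then locate the critical noise level. Let $\sigma\le1$ depend on $\kappa$. If $\sigma^2\log\kappa$ is bounded, (6) is polynomial. If $\sigma^2\log\kappa\to\infty$, the range (7) exceeds every polynomial. Under the LPN hypothesis, polynomial-time estimation thus ends at

$$\sigma\asymp(\log\kappa)^{-1/2},$$

and the convex procedure works up to this order.

### C. Splines

For $\varphi(u)=\max(u,0)^4$, the odd coefficients are of order $k^{-5}$. Under the strong LPN hypothesis, efficient estimators fail in the worst case on records of length $\exp(\kappa^c)$, for some $c>0$. By (7), this remains true for noise as small as $\sigma=\kappa^{-c}$, after decreasing $c$.

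## VII. Conclusion

For stable, persistently excited parameter-affine models measured in Gaussian noise, the record length needed for efficient estimation is governed by the polynomial approximation of the nonlinearity. Under the LPN hypothesis, entire functions of finite order are exactly the tractable ones at a fixed noise level. Whenever the class is tractable, a corrected and iterated form of the convex approach of [1] finds the global least squares solution.

The lower bound concerns the worst case over a class. Its models have many states whose amplitude is polynomially smaller than the noise, and a particular plant may be much easier. It also relies on a single record, since repeating an experiment allows the noise to be averaged. The constants in the exponents of (6) and (7), including those in the argument of $D$, do not match. Marginally stable systems, such as the two benchmarks of [1], lie outside A2.
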